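# Which Kernels Can Be Learned Online from Noisy Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Shalev-Shwartz and Shamir proved that $O(\sqrt T)$ regret is attainable from a constant expected number of noisy copies of each instance, under unknown zero-mean noise of bounded variance. Their theorem covers analytic losses with Gaussian or analytic dot-product kernels. We determine how far this rate extends. A normalized radial kernel on the ball, or dot-product kernel on the sphere, is a mixture over a random frequency $\Lambda$. For calibrated convex classification losses with Lipschitz second derivative, and learners that predict from the comparison class, dimension-free $O(\sqrt T)$ regret is attainable if and only if $\int_0^\infty\sqrt{\mathbb P(\Lambda>v)}\,dv<\infty$. In this setting, the minimax regret of the Matérn kernel of order $\nu$ has order $\sqrt T$, $\sqrt T\log T$ or $T^{1-\nu/2}$, according as $\nu>1$, $\nu=1$ or $\nu<1$. For $\nu\le1/2$, an inefficient learner attains the last rate up to logarithms for every convex classification loss, including the hinge loss.

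## I. Introduction

When training instances come from an imprecise instrument, a learner can measure each one several times. Measurements are costly, so one would like to take only a few per instance on average, and still predict as well as if the data were clean.

The main theorem of Cesa-Bianchi, Shalev-Shwartz and Shamir [1, Thms. 6 and 7] shows that this can be done with no knowledge of the noise beyond a second-moment bound. Its proof estimates the power series of the loss and the kernel term by term. It therefore excludes the Laplace and Matérn kernels, the ReLU neural tangent kernel, and the hinge loss. For a Gaussian kernel of width $s$, its regret bound is exponential in $1/s^2$. The same paper asks whether nonlinear kernels lead to stronger lower bounds, and whether biased estimates can accommodate more losses.

We answer both questions affirmatively. Throughout, labels are clean, as in [1, Sec. V]. Lower bounds concern calibrated losses and learners that predict from the comparison class, as in [1, Thm. 8]. Our results are as follows.

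*The exact condition for $\sqrt T$ regret (Thm. 4, our main result).* Consider a radial kernel, or a dot-product kernel on the sphere, and a loss with Lipschitz second derivative. Dimension-free $O(\sqrt T)$ regret is attainable exactly when the frequency of the kernel has finite Lorentz norm
$$\|\Lambda\|_{2,1}=\int_0^\infty\sqrt{\mathbb P(\Lambda>v)}\,dv .$$
With noise variance $\sigma^2$ and $m$ copies per round on average, the regret is $O\big(\sqrt T(1+\sigma\|\Lambda\|_{2,1}/\sqrt m)\big)$. For the Gaussian kernel this is linear in $1/s$. A Lipschitz feature map is not sufficient.

*Arbitrary kernels (Thms. 1 and 3).* For losses with Lipschitz derivative and fixed $\sigma,m$, we determine the minimax regret of every normalized kernel on the ball, up to a logarithmic factor and an additive $O(\sqrt T)$. The algorithm makes $O(T^2)$ kernel evaluations, whereas the running time in [1] is cubic.

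*Non-smooth losses (Thm. 2).* For Matérn kernels with $\nu\le1/2$, the smoothness of the loss affects the minimax regret by at most logarithmic factors. In particular, the hinge loss with the Laplace kernel has minimax regret $\tilde\Theta(T^{3/4})$.

Like the theorems of [1], ours bound the *expected* number of queries. The algorithm of [1] also has geometric query tails, which ours do not retain.

### Related Work

Our algorithms use multilevel Monte Carlo [2] with a random level [3]. Blanchet, Glynn and Pei [4] estimate a smooth function of a mean by comparing a sample mean with its two half-sample means, assuming more than three moments. Multilevel gradients have since been used in conditional stochastic optimization [5], [6], which contains the i.i.d. version of our problem. These methods already dispense with analyticity when the loss and features are smooth, at the price of logarithmic factors or higher noise moments. The upper bound in Thm. 3 is of this familiar type. The estimator in Thm. 1 goes further: it retains the second-order cancellation with only a variance bound and without derivatives of the features.

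The closest lower bounds we know of are those of Nguyen [7], who also surveys their precedents. They use perturbations at several scales to bound the cost of adaptively estimating a scalar nested expectation. Our lower bound is also multiscale, but it concerns regret, and its scales come from the spectrum of the kernel.

We also use the median of means in normed spaces [8], [9], sequential complexities [10], and the conversion of mistake bounds into small sets of experts [11].

## II. Framework and Notation

The instance space $\mathcal X$ is the unit ball of $\mathbb R^d$, or the unit sphere with $d\ge2$. The kernel $k$ has feature map $\Psi$ into its reproducing kernel Hilbert space $\mathcal H$, and $k(x,x)\le1$. It is *normalized* if $k(x,x)=1$ for all $x$. The comparison class $\mathcal W$ is the unit ball of $\mathcal H$, and we write $w(x)=\langle w,\Psi(x)\rangle$.

The loss is a convex function $\ell:\mathbb R\to\mathbb R$ of the margin. A comparison class of radius $B$ is handled by replacing $\ell(a)$ with $\ell(Ba)$. We call $\ell$ *calibrated* if it is differentiable at $0$ with $\ell'(0)<0$. We write $\ell\in C^{1,1}$ if $\ell'$ is Lipschitz on $[-1,1]$, and $\ell\in C^{2,1}$ if $\ell''$ is.

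In round $t$ the learner picks $w_t\in\mathcal W$. The adversary then picks $x_t\in\mathcal X$, $y_t\in\{\pm1\}$ and a noise distribution. The learner sees $y_t$ and may query an oracle, adaptively, for i.i.d. copies $\tilde x$ with
$$\mathbb E\tilde x=x_t,\qquad \mathbb E\|\tilde x-x_t\|^2\le\sigma^2 .$$
Its regret is
$$\sup_{w\in\mathcal W}\ \mathbb E\sum_{t=1}^T\big[\ell(y_tw_t(x_t))-\ell(y_tw(x_t))\big].$$
A learner has *budget* $m\ge1$ if it makes at most $mT$ queries in expectation against every adversary. Let $R_T$ be the minimax regret of such learners. We set
$$V=\sqrt{mT}/\sigma$$
and assume $V\ge1$ and $T\ge2$. Spending the entire budget on one instance would locate it to within about $1/V$.

Two families of kernels are defined in all dimensions at once.

*Radial kernels:* $k(x,x')=\mathbb E\,e^{-\Lambda^2\|x-x'\|^2/2}$ on the ball, for a random $\Lambda\ge0$. By Schoenberg's theorem, these are all the continuous normalized radial kernels that are valid in every dimension.

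*Dot-product kernels:* $k(x,x')=\mathbb E\langle x,x'\rangle^N$ on the sphere, for a random integer $N\ge0$. Here we put $\Lambda=\sqrt N$.

For both families we define
$$R_T^*=\sup_dR_T,\qquad S(u)=\int_0^u\sqrt{\mathbb P(\Lambda>v)}\,dv .$$

The first and second moduli of a map $F:\mathbb R^d\to\mathcal H$ are
$$\rho_F(r)=\sup_{x,\ \|v\|\le r}\|F(x+v)-F(x)\|,$$
$$\Omega_F(r)=\sup_{x,\ \|v\|\le r}\|F(x+v)-2F(x)+F(x-v)\| .$$
The game depends only on the values of $k$ on $\mathcal X$, so we may extend $k$ to $\mathbb R^d$ as we like. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $\ell$.

## III. Techniques

### A. Extrapolating from a Robust Pilot

The gradient of the loss is a function $F(x_t)$ of the unknown instance. Multilevel estimators use differences $F(\frac{b+b'}2)-\frac12F(b)-\frac12F(b')$, where $b,b'$ are sample means. For smooth $F$ these are quadratic in the noise, so the usual bound on their second moment involves its fourth moment.

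To avoid this, we compute a robust estimate $a$ of the instance. We evaluate $F$ only within distance $h$ of $a$, and extrapolate linearly along rays:
$$F_{a,h}(b)=(1-\lambda)F(a)+\lambda F\Big(a+\frac{b-a}{\lambda}\Big),\qquad \lambda=\max\Big\{1,\frac{\|b-a\|}{h}\Big\}.\tag{1}$$
This operation leaves affine functions unchanged, so the cancellation survives. It grows only linearly in $b$, so a variance bound is enough.

### B. Making the Frequencies Compete

Detecting a pattern of frequency $2^j$ in the labels takes about $\sigma^24^j$ copies of an instance. Our adversary hides weak patterns at many frequencies in the same examples. We show that, under any stopping rule, the learner must pay for each frequency band separately. The sum of these costs produces the Lorentz norm.

### C. Localizing the Rough Part of a Predictor

For the hinge loss, gradients at nearby points need not be close, so we estimate loss values instead. We must then control differences $\ell(yw(z))-\ell(yw(z'))$, with $z$ near $z'$, uniformly in $w$. For a radial kernel, large high-frequency increments of $w$ are confined to a few small balls. Inside each ball, a Perceptron describes $w$ with few updates.

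## IV. Learning with a General Kernel

### A. Algorithm

For odd $q$, the subroutine $\mathrm{Med}(q,n)$ draws $q$ groups of $n$ copies and computes the group means. Around each mean it finds the smallest ball containing a majority of the means, and it returns the center of the smallest of these balls.

The algorithm takes a nondecreasing function $\omega\ge0$ as a parameter. Let $L=\lfloor\log_2T\rfloor$. For $0\le j\le L$, put $n_j=\lceil m\rceil2^j$ and $h_j=\sigma/\sqrt{m2^j}$. Let $v_0=1$, let $v_j=\omega(h_j)$ for $j\ge1$, and set
$$Z=\sum_{j=0}^L2^{j/2}v_j,\qquad p_j=\frac{2^{-j/2}v_j}{24Z}.$$

> **Algorithm 1.** Set $w_1=0$. For $t=1,\dots,T$:
>
> 1. Receive $y_t$ and define $F(x)=y_t\,\ell'(y_tw_t(x))\,\Psi(x)$.
> 2. Draw level $j$ with probability $p_j$. With the remaining probability, set $w_{t+1}=w_t$ and end the round.
> 3. If $j=0$, draw $a=\mathrm{Med}(7,n_0)$ and a mean $b$ of $n_0$ further copies. Set $\Delta_0=F_{a,h_0}(b)$.
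> 4. If $j\ge1$, independently draw $a=\mathrm{Med}(7,n_j)$, $a'=\mathrm{Med}(7,n_{j-1})$, and means $b,b'$ of $n_{j-1}$ copies each. Set
> $$\Delta_j=F_{a,h_j}\Big(\frac{b+b'}2\Big)-\frac{F_{a',h_{j-1}}(b)+F_{a',h_{j-1}}(b')}2 .$$
> 5. Let $w_{t+1}$ be the projection of $w_t-\Delta_j/(p_jZ\sqrt T)$ onto $\mathcal W$.

**Theorem 1.** *Let $k$ be a continuous kernel on $\mathbb R^d$ with $k(x,x)\le1$. Suppose that either $\ell\in C^{2,1}$ and $\omega=\Omega_\Psi$, or $\ell\in C^{1,1}$ and $\omega=\rho_\Psi$. Then Algorithm 1 makes at most $m$ expected queries in each round and $O(T^2)$ kernel evaluations in total. Its regret is at most*
$$C\Big(\sqrt T+\frac TV\int_{1/V}^\infty\frac{\omega(r)}{r^2}\,dr\Big).$$
*The same holds if $\omega$ is replaced throughout by a bounded nondecreasing upper bound on it.*

Since $T/V=\sigma\sqrt{T/m}$, the regret is $O(\sqrt T)$ whenever $\int_0^\infty\omega(r)r^{-2}dr<\infty$.

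This includes the kernels of [1]. The Gaussian kernel has $\Omega_\Psi(r)=O(r^2)$. The dot-product bound of [1] is finite only if the kernel's series converges on a ball larger than the instance domain. In that case, multiplying $\Psi$ by a smooth cutoff and rescaling again gives $\Omega_\Psi(r)=O(r^2)$.

### B. Non-Smooth Losses

**Theorem 2.** *Let $k$ be a radial kernel with $\mathbb P(\Lambda>v)\le Av^{-2\nu}$ for all $v>0$, where $0<\nu\le1/2$. For every convex $\ell$, some learner with at most one expected query per round has regret at most*
$$C\,T^{1-\nu/2}\log^5T .$$
*Here $C$ depends on $\ell,A,\nu,\sigma$, but not on $d$.*

This learner comes from a finite minimax problem, and we make no claim that it is efficient.

## V. How Much Smoothness Is Necessary?

### A. Minimax Bounds

We begin with arbitrary kernels in any fixed dimension.

**Theorem 3.** *Let $k$ be a normalized kernel on $\mathcal X$, and let*
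$$\varepsilon=\sup\{\|\Psi(x)-\Psi(x')\|:\ x,x'\in\mathcal X,\ \|x-x'\|\le1/V\}.$$

1. *If $\ell$ is calibrated, then $R_T\ge cT\varepsilon$.*
2. *If $\mathcal X$ is the ball, $k$ is continuous and $\ell\in C^{1,1}$, then $R_T\le C\big(\sqrt T+T\varepsilon\log(4/\varepsilon)\big)$, where the last term is zero if $\varepsilon=0$.*

Thus, for a calibrated $C^{1,1}$ loss and fixed $\sigma,m$, a normalized kernel on the ball admits sublinear regret if and only if it is continuous. The logarithmic gap leaves open which kernels admit $\sqrt T$ regret. Our main theorem settles this for the two families.

**Theorem 4.** *Let $k$ be a radial or dot-product kernel as in Sec. II, and let $\ell\in C^{2,1}$ be calibrated. Then*
$$R_T^*\le C\sqrt T\Big(1+\frac{\sigma}{\sqrt m}S(V)\Big).$$
*If $\mathbb P(\Lambda\ge1)>0$, then also*
$$R_T^*\ge c\sqrt T\Big(1+\frac{\sigma}{\sqrt m}S(V^{1/5})\Big),$$
*where $c$ depends only on $\ell$ and $\mathbb P(\Lambda\ge1)$. Consequently, for every kernel in the two families and all fixed $\sigma>0$ and $m\ge1$,*
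$$R_T^*=O(\sqrt T)\quad\Longleftrightarrow\quad\|\Lambda\|_{2,1}<\infty .$$

### B. Kernel Examples

In these examples, $\ell\in C^{2,1}$ is calibrated unless stated otherwise. After the first example, $\sigma$ and $m$ are fixed.

**Example 1 (Gaussian).** For $k(x,x')=e^{-\|x-x'\|^2/s^2}$ we have $\Lambda=\sqrt2/s$. Whenever $1\le\sqrt2/s\le V$, Thms. 3 and 4 give
$$R_T^*\asymp\sqrt T\Big(1+\frac{\sigma}{s\sqrt m}\Big).$$

**Example 2 (Matérn).** For the Matérn kernel of order $\nu$, the variable $\Lambda^{-2}$ has a Gamma law of shape $\nu$. Hence $\mathbb P(\Lambda>v)\asymp v^{-2\nu}$ for large $v$. Using Thm. 4, and Thm. 3 for the lower bound when $\nu<1$, we get
$$R_T^*\asymp\begin{cases}\sqrt T,&\nu>1,\\ \sqrt T\log T,&\nu=1,\\ T^{1-\nu/2},&\nu<1.\end{cases}$$
For $\nu\le1/2$, Thms. 2 and 3 give $R_T^*=\tilde\Theta(T^{1-\nu/2})$ for every calibrated convex loss. The Laplace kernel is the case $\nu=1/2$.

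**Example 3 (neural tangent kernel).** On the sphere, the normalized two-layer ReLU tangent kernel is $u(\frac12+\frac1\pi\arcsin u)+\frac1{2\pi}\sqrt{1-u^2}$, where $u=\langle x,x'\rangle$. Its even coefficients are of order $n^{-3/2}$, and its odd coefficients vanish beyond degree one. So $\mathbb P(\Lambda>v)\asymp1/v$, and Thms. 3 and 4 give $R_T^*\asymp T^{3/4}$.

**Example 4 (Lipschitz features are not enough).** Take a radial kernel with $\mathbb P(\Lambda>v)=(v\log v)^{-2}$ for large $v$. Then $\mathbb E\Lambda^2<\infty$, so $\Psi$ is Lipschitz. Nevertheless, $R_T^*\asymp\sqrt T\log\log T$.

## VI. Conclusions and Future Work

For smooth calibrated losses and the two kernel families above, the dimension-free $\sqrt T$ guarantee of [1] extends precisely to kernels with $\|\Lambda\|_{2,1}<\infty$. Several questions remain. Our proof of necessity lets the dimension grow with $T$, and we do not know the exact condition in fixed dimension. Our lower bounds do not cover predictors outside $\mathcal W$. It would also be useful to have an efficient version of Thm. 2.

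## VII. Proofs

### A. Preliminary Results

Parts (a)–(c) of the next lemma are classical facts about moduli, with (b) being Marchaud's inequality. Part (d) is an elementary Whitney-type estimate; see [12] for background.

**Lemma 1.** *Let $F:\mathbb R^d\to\mathcal H$ be bounded.*

(a) *$\rho_F(\lambda r)\le(1+\lambda)\rho_F(r)$ and $\Omega_F(\lambda r)\le(1+\lambda)^2\Omega_F(r)$.*

(b) *$\rho_F(h)\le h\int_h^\infty\Omega_F(r)r^{-2}dr$.*

(c) *If $\|F\|\le1$ everywhere, then $\rho_F(r)^2\le4\Omega_F(r)$.*

(d) *If $z_1,\dots,z_n$ have diameter at most $r$, $\sum c_i=0$ and $\sum c_iz_i=0$, then $\|\sum c_iF(z_i)\|\le n\,\Omega_F(r)\sum|c_i|$.*

*Proof.* (a) A first difference with step $nv$ is a sum of $n$ first differences with step $v$. Likewise, a second difference is a sum of $n^2$ second differences. Take $n=\lceil\lambda\rceil$.

(b) The identity
$$2[F(x+v)-F(x)]=[F(x+2v)-F(x)]-[F(x+2v)-2F(x+v)+F(x)]$$
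gives $\rho_F(h)\le\frac12\rho_F(2h)+\frac12\Omega_F(h)$. Iterating yields $\rho_F(h)\le\sum_{i\ge0}2^{-i-1}\Omega_F(2^ih)$, which is at most the stated integral expression.

(c) Consecutive first differences along a line differ by at most $\Omega_F(r)$. Summing $n$ of them gives $\rho_F(r)\le2/n+(n-1)\Omega_F(r)/2$. Take $n=\lceil2/\sqrt{\Omega_F(r)}\rceil$, or let $n\to\infty$ if $\Omega_F(r)=0$.

(d) For $\|z-z'\|\le r$, let
$$g(u)=F((1-u)z+uz')-(1-u)F(z)-uF(z'),\qquad M=\sup_{[0,1]}\|g\| .$$
For $u\le1/2$ we have $\|2g(u)-g(2u)\|\le\Omega_F(r)$, and the symmetric bound holds for $u\ge1/2$. So $2M\le M+\Omega_F(r)$, that is, $M\le\Omega_F(r)$.

By induction, a convex combination of at most $n$ values $F(z_i)$ is within $n\Omega_F(r)$ of the value of $F$ at the barycenter. Apply this to the positive and negative parts of $(c_i)$. They have the same mass $\frac12\sum|c_i|$ and the same barycenter. ∎

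**Lemma 2.** *If $a=\mathrm{Med}(q,n)$ is computed from copies of $x$, then for $u\ge1$,*
$$\mathbb P\big(\|a-x\|>3u\sigma/\sqrt n\big)\le2^qu^{-(q+1)} .$$
*In particular, $\mathbb E\|a-x\|^6\le C(\sigma/\sqrt n)^6$ when $q=7$.*

*Proof.* Put $r=u\sigma/\sqrt n$. Each group mean is farther than $r$ from $x$ with probability at most $u^{-2}$. So, except with the stated probability, a majority of the means lie within $r$ of $x$. The selected ball then has radius at most $2r$ and contains one of these means. Hence $\|a-x\|\le3r$. ∎

### B. Proof of Thm. 1

Write $D(h)=\int_h^\infty\omega(r)r^{-2}dr$. Condition on the past and on the adversary's choices in round $t$, and put $x=x_t$.

*Modulus of the gradient.* We have $F=\Theta\circ\Psi$, where $\Theta(u)=y_t\ell'(y_t\langle w_t,u\rangle)u$ on the unit ball of $\mathcal H$. If $\ell\in C^{1,1}$, then $\Theta$ is bounded and Lipschitz, so $\Omega_F\le2\rho_F\le C\rho_\Psi$.

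If $\ell\in C^{2,1}$, the derivative of $\Theta$ is also bounded and Lipschitz. Taylor's formula and Lemma 1(c) then give $\Omega_F\le C(\Omega_\Psi+\rho_\Psi^2)\le C\Omega_\Psi$. In both cases, $\|F\|\le C$ and $\Omega_F\le C\omega$.

*Second moments.* For $j\ge1$, let
$$U=1+\frac{\|a-x\|+\|a'-x\|}{h_j},\qquad W=1+\frac{\|b-x\|+\|b'-x\|}{h_j}.$$
These variables are independent. We have $\mathbb EW^2\le C$, and $\mathbb EU^6\le C$ by Lemma 2.

The two coefficients in Eq. (1) sum to one, and the corresponding combination of points equals $b$. Therefore $\Delta_j=\sum_{i=1}^5c_iF(z_i)$ with $\sum c_i=0$ and $\sum c_iz_i=0$. Moreover, $\sum|c_i|\le CUW$. Every $z_i$ lies within $\sqrt2h_j$ of $a$ or $a'$, so their diameter is at most $CUh_j$. By Lemma 1(a),(d),
$$\|\Delta_j\|\le CU^3W\,\omega(h_j).$$
Thus $\mathbb E\|\Delta_j\|^2\le Cv_j^2$. This also holds for $j=0$, since $\|\Delta_0\|\le C(1+\|b-a\|/h_0)$.

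Let $\tilde\nabla_t=\Delta_j/p_j$ if level $j$ is drawn, and $\tilde\nabla_t=0$ if no level is drawn. A level with $p_j=0$ has $\Delta_j=0$ and can be omitted. Then
$$\mathbb E\|\tilde\nabla_t\|^2\le C\sum_jv_j^2/p_j\le CZ^2 .$$

*Bias.* The expectations of the $\Delta_j$ telescope to $\mathbb EF_{a,h_L}(b)$, where $a=\mathrm{Med}(7,n_L)$ and $b$ is an independent mean of $n_L$ copies. By Eq. (1),
$$\|F_{a,h_L}(b)-F(x)\|\le\rho_F(\|a-x\|)+\lambda\rho_F(h_L).$$
Since $1/V\le h_L\le\sqrt2/V$, Lemma 1(a),(b) gives
$$\|\mathbb E\tilde\nabla_t-F(x)\|\le C\rho_F(h_L)\le CD(1/V)/V .$$

*Regret.* Projected gradient descent [13] with $w_1=0$ and step $\eta$ satisfies, for every $w\in\mathcal W$,
$$\sum_t\langle\tilde\nabla_t,w_t-w\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\tilde\nabla_t\|^2 .$$
Here $\eta=1/(Z\sqrt T)$, and $F(x_t)$ is the true gradient. By convexity, the regret is at most $CZ\sqrt T+CTD(1/V)/V$. Finally,
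$$Z=1+\frac\sigma{\sqrt m}\sum_{j=1}^L\frac{\omega(h_j)}{h_j}\le1+\frac{C\sigma}{\sqrt m}D(1/V),$$
because $\omega(h_j)/h_j\le C\int_{h_j}^{h_{j-1}}\omega(r)r^{-2}dr$.

*Cost.* We have $\sum p_j\le1/24$. Level $j$ uses at most $12n_j\le24m2^j$ queries, and $\sum_j24m2^jp_j=m$. Each round adds at most five points to the kernel expansion of $w_t$. The update and the projection therefore take $O(T)$ kernel evaluations. ∎

### C. Proof of Thm. 2

In this subsection, constants may depend on $\ell,A,\nu,\sigma$. After shifting and scaling, $\ell(0)=0$ and $\ell$ is $\frac12$-Lipschitz on $[-1,1]$. The tail assumption gives
$$\rho_\Psi(r)^2\le2\,\mathbb E\min\{1,\Lambda^2r^2\}\le Cr^{2\nu}.$$

We recall a result from [10, Sec. 3]. A *tree* is a sequence $\zeta_1,\dots,\zeta_n$ in which $\zeta_t$ is a function of independent uniform signs $\epsilon_1,\dots,\epsilon_{t-1}$. For a class $\mathcal G$ of $[-1,1]$-valued functions, let
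$$\mathfrak R_n(\mathcal G)=\sup_\zeta\mathbb E\sup_{g\in\mathcal G}\sum_{t=1}^n\epsilon_tg(\zeta_t).$$
An $\alpha$-*cover* on $\zeta$ is a set of real-valued trees such that, for each $g$ and each sign sequence, one of them is within $\alpha$ of $g(\zeta_t)$ for all $t$. If every $\zeta$ has an $\alpha$-cover of size at most $\mathcal N(\alpha)$, then for $0\le\alpha_0\le1$,
$$\mathfrak R_n(\mathcal G)\le4n\alpha_0+12\sqrt n\int_{\alpha_0}^1\sqrt{\log\mathcal N(\alpha)}\,d\alpha .\tag{2}$$

**Lemma 3.** *For $0<h\le2$, let $\mathcal G_h$ consist of the functions $(z,z',y)\mapsto\ell(yw(z))-\ell(yw(z'))$, $w\in\mathcal W$, on triples with $\|z-z'\|\le h$. Then*
$$\mathfrak R_n(\mathcal G_h)\le Ch^\nu n^{3/4}\log^3(4n/h).$$

*Proof.* Fix $\alpha\in(0,1)$ and $w\in\mathcal W$. Split the range of $\Lambda$ into band $0$, which is $[0,1]$, and bands $(2^{i-1},2^i]$ for $i\ge1$. This gives $k=\sum k_i$ and $\Psi=\bigoplus\Psi_i$. It also gives $w=\sum w^i$, where $w^i$ has norm at most one in the space of $k_i$. For $\|z-z'\|\le h$,
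$$\|\Psi_i(z)-\Psi_i(z')\|\le d_i:=C2^{-\nu i}\min\{1,2^ih\}.$$

Choose an integer $1\le I\le C\log(2/\alpha)$ with $\sum_{i\ge I}d_i\le\alpha/2$, and put $\delta=\alpha/(2I)$. If $|w(z)-w(z')|>\alpha$, then
$$|w^i(z)-w^i(z')|>\delta\quad\text{for some }i<I.\tag{3}$$
Define $\lambda>0$ by $4e^{-\lambda^2/8}=\delta^2/2$. Let $r_0=\infty$, and let $r_i=2h+\lambda2^{-i}$ for $i\ge1$. Put
$$B_i=\rho_\Psi(r_i+h)\le C\lambda\max\{h,2^{-i}\}^\nu .$$

*A predictor that receives instructions.* The predictor reads a sequence of triples and keeps a list of balls. Each ball has a type $i$, radius $r_i$, a center $z_*$, an offset $o\in\alpha\mathbb Z$ within $\alpha$ of $w(z_*)$, and a vector $u\in\mathcal H$ that is initially zero. On reading $(z,z',y)$, it acts as follows.

1. If $z$ is in no ball and $|w(z)-w(z')|\le\alpha$, it outputs $0$.
2. If $z$ is in no ball and the increment exceeds $\alpha$, it is instructed to open a ball centered at $z$. The instruction gives the offset and a type satisfying Eq. (3).
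3. If $z$ is now in a ball, it takes the first such ball. While some $\xi\in\{z,z'\}$ satisfies $|\langle w-u,\Psi(\xi)-\Psi(z_*)\rangle|>\alpha$, it is instructed to add $\pm\alpha B_i^{-2}(\Psi(\xi)-\Psi(z_*))$ to $u$, with the sign of that inner product. It then estimates $w(\xi)$ at both points by $o+\langle u,\Psi(\xi)-\Psi(z_*)\rangle$, clipped to $[-1,1]$, and outputs the resulting loss difference.

Every output has error at most $2\alpha$. Each update reduces $\|w-u\|^2$ by at least $\alpha^2/B_i^2$. Also, $B_i\ge\rho_\Psi(h)>\alpha$ whenever a ball is opened. So a ball of type $i$ accounts for at most $2B_i^2/\alpha^2$ instructions.

*Counting the balls.* Let $N_i$ be the number of balls of type $i\ge1$. Their centers are more than $r_i$ apart. The pairs $\{z,z'\}$ that opened them are therefore at mutual distance at least $\lambda2^{-i}$, and at such distances $k_i\le e^{-\lambda^2/8}$.

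Thus the corresponding increments $\Psi_i(z)-\Psi_i(z')$ have pairwise inner products at most $\delta^2/2$ in absolute value. Sum them with the signs of $w^i(z)-w^i(z')$ and use Eq. (3) to get
$$N_i^2\delta^2\le N_id_i^2+N_i^2\delta^2/2 .$$
Hence $N_i\le2d_i^2/\delta^2$. This also holds for $i=0$: there is at most one such ball, and there is none unless $d_0>\delta$.

*Counting the instructions.* We claim that $d_iB_i\le C\lambda h^{2\nu}$. This is immediate if $2^{-i}\le h$. If $r=2^{-i}>h$, it follows from $hr^{2\nu-1}\le h^{2\nu}$, which uses $\nu\le1/2$. The total number of instructions is therefore at most
$$\sum_{i<I}\frac{4d_i^2B_i^2}{\delta^2\alpha^2}\le C\Big(\frac{h^\nu}{\alpha}\Big)^4\log^4\frac2\alpha .$$

An instruction specifies a round, together with either a type and an offset, or one of two points and a sign. There are at most $CnI/\alpha$ possibilities. Given a list of instructions, the predictor can run without knowing $w$, ignoring any invalid instructions. Its output in round $t$ depends only on the first $t$ triples. Each list thus defines a real-valued tree, and
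$$\log\mathcal N(2\alpha)\le C(h^\nu/\alpha)^4\log^5(2n/\alpha).$$
Apply Eq. (2) with $\alpha_0=h^\nu n^{-1/4}/2$. ∎

We now construct the learner.

*Loss estimates.* Let $L=\lceil\frac12\log_2T\rceil$, and fix a finite $2^{-L-2}$-net of $\mathcal X$ that contains $0$. Put $z_0=0$. For $1\le j\le L$, let $z_j$ be the net point nearest to $\mathrm{Med}(q,\lceil(48\sigma)^24^j\rceil)$, where $q$ is the least odd integer above $3\log_2T$. By Lemma 2 with $u=4$, we have $\|z_j-x_t\|\le2^{-j}$ except with probability $T^{-3}$.

Computing $z_j$ and $z_{j-1}$ takes at most $Q_j=C4^j\log T$ queries, where we take $C$ large enough that $Q_0\ge1$. In each round the learner draws a level $J_t=j\in\{0,\dots,L\}$ with probability $p_j=1/((L+1)Q_j)$, and otherwise records an empty observation. It makes at most one query in expectation.

At level $0$ it records $o_t=(0,y_t)$ and sets $\hat\ell(w,o_t)=\ell(y_tw(0))/p_0$. At level $j\ge1$ it records $o_t=(j,z_j,z_{j-1},y_t)$, replacing both points by $0$ if they are more than $3\cdot2^{-j}$ apart, and sets
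$$\hat\ell(w,o_t)=\big[\ell(y_tw(z_j))-\ell(y_tw(z_{j-1}))\big]/p_j .$$
An empty observation has $\hat\ell=0$.

By telescoping, the conditional mean of $\hat\ell(w,o_t)$ differs from $\ell(y_tw(x_t))$ by at most
$$C\big(\rho_\Psi(2^{-L})+LT^{-3}\big)\le CT^{-\nu/2},$$
uniformly in $w$.

*A finite game.* By the Arzelà–Ascoli theorem, some finite $\mathcal F\subset\mathcal W$ is $1/T$-dense in the uniform norm on $\mathcal X$. A strategy assigns a distribution $\pi_t$ on $\mathcal F$ to each history $o_{<t}$. Let $\mathcal P$ be the set of laws of $(o_1,\dots,o_T)$ under which each level $J_t$ has the prescribed distribution given $o_{<t}$. The observations range over a finite set, so $\mathcal P$ is a polytope. Every adversary induces a law in $\mathcal P$.

Consider the payoff
$$\mathbb E\Big[\sum_t\mathbb E_{w\sim\pi_t}\hat\ell(w,o_t)-\min_{w\in\mathcal F}\sum_t\hat\ell(w,o_t)\Big].$$
If the learner plays the mean of $\pi_t$, convexity bounds its regret by this payoff plus $CT^{1-\nu/2}$.

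The payoff is affine in the strategy and in the law. By the minimax theorem, it is enough to bound it when the law is known. In that case, play a minimizer of $\mathbb E[\hat\ell(w,o_t)\mid o_{<t}]$. The payoff is then at most
$$\mathbb E\max_{w\in\mathcal F}\sum_t\big(\mathbb E[\hat\ell(w,o_t)\mid o_{<t}]-\hat\ell(w,o_t)\big).\tag{4}$$

*Symmetrization.* Represent $o_t$ as a function of $o_{<t}$ and a fresh seed $(J_t,U_t)$, with $U_t$ uniform on $[0,1]$. Draw two independent seeds in each round, producing candidates $o_t^+$ and $o_t^-$. Continue the history with $o_t=o_t^{\epsilon_t}$, where $\epsilon_t$ is a uniform sign. The unused seeds are independent of the selected history. By Jensen's inequality, Eq. (4) is at most
$$\mathbb E\max_{w\in\mathcal F}\sum_t\epsilon_t\big(\hat\ell(w,o_t^-)-\hat\ell(w,o_t^+)\big).$$

Split this sum by superscript and by level. For the part at level $j$, condition on all seeds and on the signs of the rounds outside that part. What remains is $1/p_j$ times a Rademacher sum on a tree of depth $M_j$, where $\mathbb EM_j=p_jT$.

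For $j\ge1$, apply Lemma 3 with $h=3\cdot2^{-j}$. The class at level $0$ depends only on $w(0)\in[-1,1]$, so Eq. (2) gives it complexity $O(\sqrt{M_0})$. Since $\mathbb EM_j^{3/4}\le(p_jT)^{3/4}$, Eq. (4) is at most
$$CT^{3/4}\log^3T\sum_{j=0}^L2^{-\nu j}p_j^{-1/4}\le CT^{3/4}\,2^{(1/2-\nu)L}\log^5T\le CT^{1-\nu/2}\log^5T .\qquad∎$$

### D. Proof of Thm. 3

For a calibrated loss, put $\beta=-\ell'(0)>0$. There is a $\gamma\in(0,1]$ such that
$$\ell(a)\ge\ell(0)-\beta a\quad(a\in\mathbb R),\qquad \ell(a)\le\ell(0)-\beta a/2\quad(0\le a\le\gamma).\tag{5}$$

*Part 1.* Assume $\varepsilon>0$. Two points of $\mathcal X$ at distance at most $1/V$ are joined by a path in $\mathcal X$ of length at most $2/V$. By subdividing such a path, we find $x^+,x^-\in\mathcal X$ with
$$\|x^+-x^-\|\le\frac{\gamma}{2V},\qquad \delta:=\|\Psi(x^+)-\Psi(x^-)\|\ge c\varepsilon .$$

The adversary draws a uniform sign $s$ once. In each round it draws $y_t$ uniformly, sets $x_t=x^{sy_t}$, and adds Gaussian noise of variance $\sigma^2$ along $x^+-x^-$.

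Each query contributes at most $\|x^+-x^-\|^2/(2\sigma^2)$ to the Kullback–Leibler divergence between the two transcript laws. The total is at most $\gamma^2/8$. By Pinsker's inequality, the total variation distance is at most $\gamma/4$. By Eq. (5), the learner's expected loss in each round is at least
$$\ell(0)-\frac\beta2\,\mathbb E\big[s\langle w_t,\Psi(x^+)-\Psi(x^-)\rangle\big]\ge\ell(0)-\frac{\beta\gamma\delta}8 .$$

Since $k$ is normalized, the comparator $s\gamma(\Psi(x^+)-\Psi(x^-))/\delta$ has margin $\gamma\delta/2\le\gamma$ in every round. Its loss is at most $\ell(0)-\beta\gamma\delta/4$. So for one value of $s$, the regret is at least $T\beta\gamma\delta/8$.

*Part 2.* Extend $\Psi$ by composing it with the projection onto the ball, so that $\rho_\Psi(1/V)=\varepsilon$. By Lemma 1(a), $\rho_\Psi(r)\le\min\{2,2\varepsilon Vr\}$ for $r\ge1/V$. Hence
$$\int_{1/V}^\infty\rho_\Psi(r)r^{-2}dr\le2V\varepsilon\log(4/\varepsilon),$$
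and Thm. 1 applies. ∎

### E. Proof of Thm. 4: Upper Bound

We first show that, for a suitable extension of $k$,
$$\Omega_\Psi(r)^2\le C\,\mathbb E\min\{1,\Lambda^4r^4\}.\tag{6}$$
For a radial kernel, a second difference with step $v$ has squared norm $\mathbb E[6-8e^{-u}+2e^{-4u}]$, where $u=\Lambda^2\|v\|^2/2$. The expression in brackets is at most $C\min\{1,u^2\}$.

For a dot-product kernel, let
$$\psi(x)=\frac{(2x,\ 1-\|x\|^2)}{1+\|x\|^2},\qquad\Psi(x)=\bigoplus_n\sqrt{\mathbb P(N=n)}\,\psi(x)^{\otimes n}.$$
Then $\|\psi(x)\|=1$ everywhere and $\psi(x)=(x,0)$ on the sphere, so this extends $k$. Along a line traversed at unit speed, $\psi$ traces a curve $\zeta$ whose first two derivatives are bounded by absolute constants.

Since $\zeta'\perp\zeta$, the tensors with $\zeta'$ in two positions and $\zeta$ elsewhere are mutually orthogonal. Thus
$$\|(\zeta^{\otimes n})''\|\le n\|\zeta''\|+2\binom n2^{1/2}\|\zeta'\|^2\le Cn .$$
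The second modulus of $\psi^{\otimes n}$ is therefore at most $\min\{4,Cnr^2\}$, which proves Eq. (6).

Splitting the values of $\Lambda/v$ dyadically in Eq. (6) gives
$$\Omega_\Psi(1/v)\le C\sum_{i\ge0}4^{-i}\sqrt{\mathbb P(\Lambda>2^{-i-1}v)} .$$
Hence
$$\int_{1/V}^\infty\frac{\Omega_\Psi(r)}{r^2}dr=\int_0^V\Omega_\Psi(1/v)\,dv\le C\sum_{i\ge0}4^{-i}2^{i+1}S(V)\le CS(V).$$
Now apply Thm. 1. ∎

### F. Proof of Thm. 4: Lower Bound

All instances in this proof lie on the sphere. There a radial kernel equals
$$\mathbb E\,e^{\Lambda^2(\langle x,x'\rangle-1)}=\mathbb E\langle x,x'\rangle^N,$$
where $N$ is Poisson with mean $\Lambda^2$ given $\Lambda$. We can thus treat both families together.

Let $X_N$ be the position of an independent simple random walk after $N$ steps. Put
$$a_n=\mathbb P(|X_N|=n),\qquad I_j=\{2^j,\dots,2^{j+1}-1\},\qquad A_j=\sum_{n\in I_j}a_n .$$
Then $\mathbb E\cos^N\phi=\sum_{n\ge0}a_n\cos n\phi$.

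**Lemma 4.** *Let $J=\lfloor\frac15\log_2V\rfloor$ and $\Sigma_0=\sum_{j=0}^J2^j\sqrt{A_j}$. In dimension $2\lceil V\rceil$,*
$$R_T\ge\frac TV\,(c\Sigma_0-C).$$

*Proof.* Assume $\Sigma_0>0$. Keep only the indices $j\le J$ with $2^j\sqrt{A_j}\ge\Sigma_0/(2J+2)$. Sums over $j$ in this proof range over these indices. Then $\Sigma:=\sum_j2^j\sqrt{A_j}$ lies in $[\Sigma_0/2,\Sigma_0]$. Set
$$K=\lceil V\rceil,\qquad\theta=10^{-4},\qquad\tau_j^2=\frac{\theta K\Sigma\,2^j}{V^2\sqrt{A_j}} .$$
We have $\tau_j^2\le4\theta(J+1)4^j/V$ and $V\ge2^{5J}$. Therefore
$$\sum_j2^j\tau_j\le3\sqrt{\theta(J+1)2^{-J}}\le\tfrac12 .$$

*The adversary.* Draw independent uniform signs $s=(s_{i,n})$, for $i\le K$ and $n\in\bigcup_jI_j$. Define
$$g_i(\phi)=\sum_j\tau_j\sum_{n\in I_j}s_{i,n}\cos n\phi,$$
so that $|g_i|\le1/2$. In each round, draw $i\in\{1,\dots,K\}$ and $\phi\in[0,2\pi)$ uniformly and independently. The instance is
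$$x(i,\phi)=\cos\phi\;e_{2i-1}+\sin\phi\;e_{2i},$$
and the label has conditional mean $g_i(\phi)$. The noise is Gaussian in the plane of $e_{2i-1},e_{2i}$, with variance $\sigma^2/2$ per coordinate.

We reveal $i$ to the learner for free. Let $\mathcal D$ be the full transcript, including the learner's random seed, and put $\hat s_{i,n}=\mathbb E[s_{i,n}\mid\mathcal D]$.

*Information in one round.* Suppose the learner stops after $q$ copies $\tilde x_1,\dots,\tilde x_q$. Under the reference law in which every $g_i$ is zero, the posterior density of $\phi$ is
$$\pi(\phi)\propto e^{\kappa\cos(\phi-\phi_0)},\qquad\kappa=\frac2{\sigma^2}\Big\|\sum_{l\le q}\tilde x_l\Big\|,$$
where $\phi_0$ is the direction of the sum. The stopping rule does not affect this formula, because it depends only on observed quantities.

We have $\pi''\ge-\kappa\pi$ and $\int\pi''=0$, so $\int|\pi''|\le2\kappa$. Integrating by parts twice gives
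$$\Big(\int\pi(\phi)\cos n\phi\,d\phi\Big)^2\le\min\{1,4\kappa^216^{-j}\}\qquad(n\in I_j).\tag{7}$$
Summing geometric series,
$$\sum_j4^j\min\{1,4\kappa^216^{-j}\}\le6\min\{\kappa,\kappa^2\}.$$

Let $\xi_l$ be the noise vectors. Then $\kappa\le\kappa_1+\kappa_2$, where $\kappa_1=2q/\sigma^2$ and $\kappa_2=2\|\sum_{l\le q}\xi_l\|/\sigma^2$. By considering which of the two is larger, we get $\min\{\kappa,\kappa^2\}\le2\kappa_1+4\kappa_2^2$.

Under the actual law, Wald's identity gives $\mathbb E\|\sum_{l\le q}\xi_l\|^2=\sigma^2\mathbb Eq$. So $\mathbb E\min\{\kappa,\kappa^2\}\le20\,\mathbb Eq/\sigma^2$. Let $M_j$ be the expectation of the right side of Eq. (7), summed over all rounds and averaged over $s$. The query budget implies
$$\sum_j4^jM_j\le120V^2 .\tag{8}$$

*Information about one sign.* Fix $i$ and $n\in I_j$, and let $s'$ be $s$ with $s_{i,n}$ flipped. Write $P_s$ for the transcript law given $s$. Pinsker's inequality, independence of the signs, and convexity of the divergence give, in turn,
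$$\mathbb E\hat s_{i,n}^2\le2\,\mathrm I(s_{i,n};\mathcal D)\le2\,\mathrm I(s_{i,n};\mathcal D\mid\text{other signs})\le\mathbb E_s\,\mathrm{KL}(P_s\|P_{s'}),$$
where $\mathrm I$ denotes mutual information.

Given the past, the observation of round $t$ has likelihood ratio
$$r_s=1+y_t\int\pi g_{i_t}\in[\tfrac12,\tfrac32]$$
with respect to the reference law. Bounding the divergence by $\chi^2$, this round contributes at most
$$\mathbb E_{P_s}\frac{(r_s-r_{s'})^2}{r_sr_{s'}}\le16\tau_j^2\,\mathbb E_{P_s}\Big[\mathbf 1\{i_t=i\}\Big(\int\pi(\phi)\cos n\phi\,d\phi\Big)^2\Big].$$
The chain rule and Eq. (7) now yield
$$\sum_{i=1}^K\mathbb E\hat s_{i,n}^2\le16\tau_j^2M_j\qquad(n\in I_j).\tag{9}$$

*From information to regret.* For $n\ge1$, let $u_{i,n}=\mathbb E_\phi[\cos(n\phi)\Psi(x(i,\phi))]$. The kernel is constant between different circles, so
$$\langle u_{i,n},\Psi(x(i',\phi))\rangle=\mathbf 1\{i=i'\}\,\frac{a_n}2\cos n\phi .$$
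The $u_{i,n}$ are therefore orthogonal, with $\|u_{i,n}\|^2=a_n/4$. The vector
$$G=\mathbb E[y\Psi(x)\mid s]=\frac1K\sum_i\sum_j\sum_{n\in I_j}\tau_js_{i,n}u_{i,n}$$
has a norm $\Gamma$ that does not depend on $s$:
$$\Gamma^2=\frac1{4K}\sum_j\tau_j^2A_j=\frac{\theta\Sigma^2}{4V^2}.$$
By Eqs. (8) and (9),
$$\mathbb E\big\|\mathbb E[G\mid\mathcal D]\big\|^2\le\frac4{K^2}\sum_j\tau_j^4A_jM_j=\frac{4\theta^2\Sigma^2}{V^4}\sum_j4^jM_j\le1920\,\theta\,\Gamma^2\le\frac{\Gamma^2}4 .$$

Given $s$, the example of round $t$ is independent of $w_t$. Also, $w_t$ is a function of $\mathcal D$ with norm at most one. By Eq. (5), the learner's expected loss in round $t$ is at least
$$\ell(0)-\beta\,\mathbb E\langle w_t,G\rangle\ge\ell(0)-\beta\Gamma/2 .$$

The comparator $G/\Gamma$ is a sum of $K$ orthogonal vectors of norm $K^{-1/2}$, and only the $i$th contributes on circle $i$. Its predictions are thus at most $K^{-1/2}$ in absolute value. Since $\ell''$ is bounded on $[-1,1]$, its expected loss is at most $\ell(0)-\beta\Gamma+C/K$. For some $s$, the regret is therefore at least $T(\beta\Gamma/2-C/K)$, which proves the lemma. ∎

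We combine Lemma 4 with two simpler bounds. From here on, constants may also depend on $\mathbb P(\Lambda\ge1)$.

First, in both families the quantity $\varepsilon$ of Thm. 3 satisfies $\varepsilon^2\ge2\mathbb E[1-e^{-\Lambda^2/(2V^2)}]$. Hence
$$R_T^*\ge c\,\frac TV\,v\sqrt{\mathbb P(\Lambda\ge v)}\qquad(1\le v\le V).\tag{10}$$
Taking $v=1$ gives $R_T^*\ge cT/V$, which absorbs the negative term in Lemma 4. Taking $v=2^J$ as well, we obtain
$$R_T^*\ge c\,\frac TV\Big(1+\Sigma_0+2^J\sqrt{\mathbb P(\Lambda\ge2^J)}\Big).\tag{11}$$

Let $\mu_j=\mathbb P(2^j\le\Lambda<2^{j+1})$. Given $\Lambda=\lambda$, the distribution function of $X_N/\lambda$ converges uniformly to the standard normal one as $\lambda\to\infty$. For $\lambda\in[2^j,2^{j+1})$, the event $|X_N|\in I_j$ says that $|X_N|/\lambda\in[u,2u)$, where $u=2^j/\lambda\in(\frac12,1]$. So $A_j\ge c\mu_j$ for all $j$ above an absolute constant. It follows that
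$$\begin{aligned}S(V^{1/5})&\le1+\sum_{j=0}^J2^j\sqrt{\mathbb P(\Lambda\ge2^j)}\\&\le1+2\sum_{j=0}^{J-1}2^j\sqrt{\mu_j}+2^{J+1}\sqrt{\mathbb P(\Lambda\ge2^J)}\\&\le C\Big(1+\Sigma_0+2^J\sqrt{\mathbb P(\Lambda\ge2^J)}\Big).\end{aligned}$$
With Eq. (11), this gives $R_T^*\ge c(T/V)S(V^{1/5})$.

Second, take $d=T$, noiseless instances $x_t=e_t$, and a uniformly random label sequence. The learner's expected loss is at least $\ell(0)$ per round. The components of the vectors $\Psi(e_t)$ of positive degree are orthogonal, each with squared norm $\mathbb P(N\ge1)\ge\frac12\mathbb P(\Lambda\ge1)$.

So for every label sequence, some $w\in\mathcal W$ has margin $\gamma\sqrt{\mathbb P(N\ge1)/T}$ in all rounds. By Eq. (5), $R_T^*\ge c\sqrt T$. Averaging the two bounds proves the stated lower bound.

Finally, if $\|\Lambda\|_{2,1}<\infty$, the upper bound is $O(\sqrt T)$. If $\|\Lambda\|_{2,1}=\infty$, then $\mathbb P(\Lambda\ge1)>0$ and $S(V^{1/5})\to\infty$, so $R_T^*/\sqrt T\to\infty$. ∎

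## References

[1] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir, "Online learning of noisy data," *IEEE Trans. Inf. Theory*, 2011. Preliminary version in COLT 2010.

[2] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[3] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[4] J. H. Blanchet, P. W. Glynn and Y. Pei, "Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications," arXiv:1904.09929.

[5] Y. Hu, X. Chen and N. He, "On the bias-variance-cost tradeoff of stochastic optimization," NeurIPS, 2021.

[6] T. Goda and W. Kitade, "Constructing unbiased gradient estimators with finite variance for conditional stochastic optimization," *Mathematics and Computers in Simulation*, 2023.

[7] S. P. Nguyen, "Where curvature matters in adaptive estimation of nested expectations," arXiv:2612.50848.

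[8] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[9] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *JMLR*, 2016.

[10] A. Rakhlin, K. Sridharan and A. Tewari, "Online learning via sequential complexities," *JMLR*, 2015.

[11] S. Ben-David, D. Pál and S. Shalev-Shwartz, "Agnostic online learning," COLT, 2009.

[12] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.
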